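# Optimal First-Order Federated Bilevel Optimization with Unbounded Variance and Faulty Devices

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang et al. proved that a fully first-order method solves federated nonconvex–strongly-convex bilevel problems with $O(\kappa^{10}/(N\epsilon^5))$ samples per device and $O(\kappa^9/\epsilon^4)$ communication rounds. Their theorem needs uniform bounds on the gradient variance and on the dissimilarity between devices. We remove both bounds and reduce the costs to $O(\kappa^8/(N\epsilon^4))$ samples and $O(\kappa^{7/2}/\epsilon^2)$ rounds. A matching lower bound shows that this sample complexity is optimal in $\kappa$, $N$ and $\epsilon$, even for methods with second-order oracles and unlimited communication. Under their assumptions, our algorithm needs only $O(\kappa^7/(N\epsilon^4))$ samples. The result extends to networks in which a fraction $\alpha$ of the devices sends arbitrary messages. There we determine, up to constants, both the best attainable accuracy and the sample complexity $\Theta((1/N+\alpha)\kappa^8/\epsilon^4)$.

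## 1 Introduction

This paper concerns bilevel problems whose data are spread over $N$ devices:

$$
\min_{x\in\mathbb R^{d_x}}\ \mathcal L(x):=f(x,y^*(x)),\qquad y^*(x)=\arg\min_{y\in\mathbb R^{d_y}} g(x,y). \tag{1}
$$

The functions $f$ and $g$ are the averages of local losses $f^{(n)}$ and $g^{(n)}$ over the set $\mathcal H$ of honest devices. Device $n$ sees its losses through independent samples $f^{(n)}(\cdot;\xi)$ and $g^{(n)}(\cdot;\xi)$. The function $g$ is strongly convex in $y$, with condition number $\kappa$, while $f$ may be nonconvex. At most $b$ devices are faulty. The usual federated setting is $b=0$.

For $b=0$, Zhang et al. [1] find an $\epsilon$-stationary point of (1) with gradients only and constant learning rates. Their method uses $O(\kappa^{10}/(N\epsilon^5))$ samples per device and $O(\kappa^9/\epsilon^4)$ rounds. Their theorem leaves three issues open.

- First, it assumes that the gradient variance, the dissimilarity between devices and $\nabla_y f$ are bounded on the whole space. All three bounds generally fail for least-squares losses.
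- Second, it comes with no lower bound, so the necessary powers of $\kappa$ and $\epsilon$ are not identified.
- Third, although [1] motivates constant learning rates by the threat of attacks, one faulty device can move its averaged iterates arbitrarily.

We address these issues with one single-loop algorithm. Our contributions are the following.

- **Faster rates under weaker assumptions.** We need a variance bound only at the initial point and a bound on $\nabla_yf$ only on a sublevel set. For $b=0$ we need no dissimilarity bound. The table below gives the rates.
- **A matching lower bound.** Under these assumptions our sample complexity is optimal, with no logarithmic gap, whenever $N\le\kappa^{9/2}/\epsilon^2$.
- **The exact effect of faulty devices.** With $\alpha=b/N$ and dissimilarity $\delta$, the best attainable accuracy has order $\kappa^3\sqrt\alpha\,\delta+\kappa^2\min\{\alpha,\alpha^{1/4}\sqrt\delta\}$ whenever this quantity is at most one. The $\sqrt\delta$ term does not occur in single-level problems.

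| Result ($b=0$) | Uniform bound on variance / dissimilarity | Samples per device | Rounds |
|---|---|---|---|
| [1] | yes / yes | $\kappa^{10}/(N\epsilon^5)$ | $\kappa^9/\epsilon^4$ |
| [2], PL lower level | yes / yes | $\kappa^{15/2}/(N\epsilon^5)$ | $\kappa^4/\epsilon^3$ |
| [3], one machine | yes / – | $\kappa^9/\epsilon^4$ | – |
| **Theorem 4.7** | **no / no** | $\kappa^8/(N\epsilon^4)$ | $\kappa^{7/2}/\epsilon^2$ |
| **Theorem 4.8** | **no / no** | $\Omega(\kappa^8/(N\epsilon^4))$ | any number |
| Theorem 4.7 | yes / no | $\kappa^7/(N\epsilon^4)$ | $\kappa^{7/2}/\epsilon^2$ |
| Theorem 4.7, Lipschitz sample Hessians | yes / no | $\kappa^7/(N\epsilon^3)$ | $\kappa^{7/2}/\epsilon^2$ |

## 2 Related Works

### 2.1 Stochastic Bilevel Optimization

Under mean-square smoothness, the penalty method of Kwon et al. [4] uses $\tilde O(\epsilon^{-5})$ stochastic gradients. Kwon, Kwon and Lyu [5] obtained the exponent $4$ by keeping two lower-level iterates close and evaluating both on one sample. We use this idea. The best condition-number dependence we know at that exponent is the $O(\kappa^9\epsilon^{-4})$ bound of Chen et al. [3]. With Lipschitz sample Hessians, Yang, Xiao and Ji [6] reach the exponent $3$ through finite differences. Without mean-square smoothness, Pan and Yang [7] establish the rate $\Theta(\kappa^{11}\epsilon^{-6})$. For exact gradients, an accelerated inner solver gives $\tilde O(\kappa^{7/2}\epsilon^{-2})$ [8].

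These stochastic results assume uniformly bounded variance. For single-level problems whose variance grows quadratically with distance, Fazla et al. [9] identified $\epsilon^{-4}$ as the rate under mean-square smoothness. We show that the second level does not raise this exponent, and we find the exact power of $\kappa$.

### 2.2 Federated Stochastic Bilevel Optimization

Li, Huang and Huang [10] obtain $\epsilon^{-3}$ samples and $\epsilon^{-2}$ rounds using second-order oracles. The closest first-order results are [1] and its successor [2]. The latter allows a Polyak–Łojasiewicz (PL) lower level, which we do not treat.

For single-level problems with faulty devices, the optimal error is of order $\sqrt\alpha\,\delta$ [11, 12]. Our lower bounds adapt the indistinguishability arguments of Karimireddy, He and Jaggi [11, 13]. Abbas et al. [14] studied faulty devices in bilevel learning, but we know of no earlier matching bounds for that setting.

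## 3 Algorithm Design

### 3.1 Problem Definition

The set $\mathcal H$ is fixed before the run and is unknown to the server, which knows only that $|\mathcal H|\ge N-b$. Faulty devices may collude and may observe everything except future samples. Put

$$\alpha=b/N,\qquad \nu=1/N+\alpha .$$

We fix $\alpha_0<1/2$ and assume $\alpha\le\alpha_0$. Constants in $O(\cdot)$, $\Omega(\cdot)$ and $\lesssim$ depend only on $\alpha_0$ unless stated otherwise.

Write $w=(x,y)$, and let the subscripts $1$ and $2$ on derivatives refer to $x$ and $y$. Define

$$
\Psi(w,v)=\nabla f(w)+\nabla^2g(w)\binom{0}{v},\qquad
v^*(x)=-\big[(\nabla_{22}^2g)^{-1}\nabla_2f\big](x,y^*(x)).
$$

Implicit differentiation gives $\Psi(x,y^*(x),v^*(x))=(\nabla\mathcal L(x),0)$. As in [6, 15], we update $x$, $y$ and $v$ together. The devices evaluate two first-order oracles:

$$
\begin{aligned}
P_1^{(n)}(w,v;\xi)&=\big(\nabla f^{(n)}(w;\xi),\ \nabla_2g^{(n)}(w;\xi)\big),\\
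P_2^{(n)}(w,v;\xi)&=\lambda\big(\nabla g^{(n)}(x,y+v/\lambda;\xi)-\nabla g^{(n)}(x,y;\xi)\big).
\end{aligned}
$$

The parameter $\lambda$ plays the role of the penalty in [1]. Dropping $\xi$ denotes the expectation, and dropping $(n)$ denotes the average over $\mathcal H$.

### 3.2 Our Algorithm

**Local estimators.** Each device keeps a recursive estimator $u^{(n)}_{j,t}$ of $P_j^{(n)}(w_t,v_t)$ for $j=1,2$, as in SARAH and SPIDER [16, 17]. If $q_j$ divides $t$, the estimator is the mean of $B_j$ fresh samples. Otherwise, with $p_j$ fresh samples,

$$
u^{(n)}_{j,t}=u^{(n)}_{j,t-1}+\frac1{p_j}\sum_{i=1}^{p_j}\Big(P_j^{(n)}(w_t,v_t;\xi_i)-P_j^{(n)}(w_{t-1},v_{t-1};\xi_i)\Big). \tag{2}
$$

**Aggregation.** Given messages $u^{(1)},\dots,u^{(N)}$, let $S_k$ index the $N-b$ messages nearest to $u^{(k)}$. The score of $k$ is the sum of the $b$ largest distances $\|u^{(n)}-u^{(k)}\|$ with $n\in S_k$. The rule $\mathrm{Agg}$ returns the mean over $S_k$ for an index $k$ of least score. For $b=0$ this is the plain average. The rule combines the selection step of Krum [18] with nearest-neighbor averaging [19].

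**Trackers.** The variables $y$ and $v$ follow a projected form of Nesterov's method [20]. Let $\theta=\kappa^{-1/2}$. A tracker on a closed convex set $\mathcal C$ has a state $(a,c)\in\mathcal C^2$ and a query point $z=(a+\theta c)/(1+\theta)$. Given a gradient estimate $m$ at $z$, it moves to

$$
c^+=\Pi_{\mathcal C}\big((1-\theta)c+\theta z-m/\theta\big),\qquad a^+=(1-\theta)a+\theta c^+ . \tag{3}
$$

> **Algorithm 1.** The input is a point $(x_0,y_{\rm in})$ and the parameters of Theorem 4.7.
>
> 1. Start the $y$-tracker at $(y_{\rm in},y_{\rm in})$ on the ball $\|y-y_{\rm in}\|\le\sqrt\Delta$. Run it for $R_0$ rounds. In each round, apply $\mathrm{Agg}$ to local means of $B_0$ samples of $\nabla_2g^{(n)}(x_0,\cdot\,;\xi)$.
> 2. Keep its state and enlarge its set to $\mathbb R^{d_y}$. Start the $v$-tracker at $(0,0)$ on the ball $\|v\|\le\kappa$.
> 3. For $t=0,\dots,R-1$:
>    - Broadcast $x_t$ and the query points $y_t,v_t$ of the trackers.
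>    - Collect the local estimators and set $\hat u_{j,t}=\mathrm{Agg}(u^{(1)}_{j,t},\dots,u^{(N)}_{j,t})$ for $j=1,2$.
>    - Split $\hat u_{1,t}=(F_t,m_{y,t})$ and set $(m_{x,t},m_{v,t})=F_t+\hat u_{2,t}$.
>    - Set $x_{t+1}=x_t-\eta m_{x,t}$, and update the trackers with $m_{y,t}$ and $m_{v,t}$.
> 4. Return one of $x_0,\dots,x_{R-1}$ uniformly at random.

Each sample is used in $O(1)$ gradient evaluations. Each device exchanges $O(d_x+d_y)$ numbers per round.

## 4 Convergence Analysis

### 4.1 Assumption

**Assumption 4.1.** For $n\in\mathcal H$ and $h\in\{f^{(n)},g^{(n)}\}$, the stochastic gradients are unbiased and $\mathbb E\|\nabla h(w;\xi)-\nabla h(w';\xi)\|^2\le\ell^2\|w-w'\|^2$.

**Assumption 4.2.** The average $g$ is $\mu$-strongly convex in $y$, and $\nabla^2g$ is $\ell$-Lipschitz.

Let $\kappa=\ell/\mu$. From now on we divide all losses by $\ell$, so that $\ell=1$ and $\mu=1/\kappa$. Algorithm 1 is written in these units.

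**Assumption 4.3.** At the single point $(x_0,y_{\rm in})$, the honest stochastic gradients have variance at most $\sigma^2$. A number $\Delta\ge1$ bounds both $\mathcal L(x_0)-\inf\mathcal L$ and $\|y_{\rm in}-y^*(x_0)\|^2$.

**Assumption 4.4.** For some $K\in(0,\infty]$, we have $\|\nabla_2f(x,y^*(x))\|\le1$ whenever $\mathcal L(x)\le\mathcal L(x_0)+K\Delta$.

The Lipschitz assumption of [1] gives $K=\infty$. A nonnegative $L_f$-smooth loss satisfies $\|\nabla f\|^2\le2L_ff$. It therefore meets Assumption 4.4 for any finite $K$ once $\ell$ is chosen large enough.

**Assumption 4.5 (needed only if $b\ge1$).** For $h\in\{f,g\}$ and all $w$, we have $\frac1{|\mathcal H|}\sum_{n\in\mathcal H}\|\nabla h^{(n)}(w)-\nabla h(w)\|^2\le\delta^2$.

Two further conditions are optional.

- **(BV)** The variance bound $\sigma^2$ holds at every point.
- **(SH)** The honest samples $g^{(n)}(\cdot;\xi)$ are $C^2$, and $\mathbb E\|\nabla^2g^{(n)}(w;\xi)-\nabla^2g^{(n)}(w';\xi)\|^2\le\|w-w'\|^2$.

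The setting of [1] has $b=0$, $K=\infty$ and (BV). Its Hessian condition is stated "in expectation". Read for the samples on each device, it is (SH). Our theorem covers both this reading and the weaker one in Assumption 4.2.

**Definition 4.6.** The *error floor* is $\mathcal E=0$ if $b=0$, and otherwise

$$
\mathcal E=\kappa^3\sqrt\alpha\,\delta+\kappa^2\min\{\alpha,\ \alpha^{1/4}\sqrt\delta\}.
$$

When (SH) is assumed, $\alpha^{1/4}$ is replaced by $\alpha^{3/4}$.

### 4.2 Convergence Rate

Let $T$ be the number of samples drawn by each honest device, and let $\bar\sigma^2=\sigma^2+\Delta$. The proofs of the following theorems are in Appendices A.2–A.4.

**Theorem 4.7.** *Suppose Assumptions 4.1–4.5 hold, and let $\epsilon\in(0,1]$ satisfy $\epsilon\ge\mathcal E$. For a sufficiently large constant $C_0$, choose*

$$
\lambda=\frac{\kappa^3}{\epsilon},\quad \eta=\frac1{224\kappa^{7/2}},\quad R=\Big\lceil\frac{\Delta\kappa^{7/2}}{\epsilon^2}\Big\rceil,\quad R_0=\lceil2\sqrt\kappa\ln(2\kappa)\rceil,\quad B_0=\lceil\nu\kappa^3\bar\sigma^2\rceil,
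$$

$$
\begin{aligned}
&B_1=\lceil\nu\kappa^6\bar\sigma^2/\epsilon^2\rceil, &&q_1=R, &&p_1=\lceil C_0\nu\kappa q_1\rceil,\\
&B_2=\lceil\nu\kappa^4/\epsilon^2\rceil, &&q_2=\lceil\kappa^2/(\epsilon\sqrt\Gamma)\rceil, &&p_2=\lceil C_0\nu\Gamma q_2\rceil,
\end{aligned}
$$

*where $\Gamma=\kappa^3/\epsilon^2$ in general and $\Gamma=\kappa$ under (SH). Then there is an event $\mathcal A$, of probability $1-O(1/K)$ and of probability one if $K=\infty$, such that*

$$
\frac1R\sum_{t=0}^{R-1}\mathbb E\big[\|\nabla\mathcal L(x_t)\|^2\,\mathbf 1_{\mathcal A}\big]=O(\epsilon^2).
$$

*Algorithm 1 uses $O(\Delta\kappa^{7/2}/\epsilon^2)$ rounds and*

$$
T=O\left(\Big(\frac1N+\alpha\Big)\Big(\frac{\Delta^2\kappa^8}{\epsilon^4}+\frac{\sigma^2\kappa^6}{\epsilon^2}\Big)+R\right). \tag{4}
$$

*Under (BV), the same guarantee holds with $q_1=\lceil\kappa^{5/2}/\epsilon\rceil$. For fixed $\sigma$ and $\Delta$ this gives $T=O(\nu\kappa^7/\epsilon^4+R)$, and $T=O(\nu\kappa^7/\epsilon^3+R)$ if (SH) also holds.*

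The next two theorems apply to all randomized algorithms. Communication is unlimited, and each sampled function may be revealed in full.

**Theorem 4.8.** *Let $\kappa\ge12$, $\Delta\ge1$, $\sigma\ge0$ and $0<\epsilon\le1/128$. Suppose an algorithm draws at most $T$ samples per device and returns $\hat x$ with $\Pr(\|\nabla\mathcal L(\hat x)\|\le\epsilon)\ge2/3$. If it does so against every adversary, on every instance of Assumptions 4.1–4.5 with $\delta=0$, $K=\infty$ and (SH), then*

$$
T=\Omega\left(\Big(\frac1N+\alpha\Big)\Big(\frac{\Delta^2\kappa^8}{\epsilon^4}+\frac{\sigma^2\kappa^6}{\epsilon^2}\Big)\right).
$$

**Theorem 4.9.** *Let $\kappa\ge12$, $b\ge1$ and $\delta>0$. For every algorithm there are an adversary and a noiseless instance of Assumptions 4.1–4.5, with $\Delta=1$ and $K=\infty$, on which*

$$\|\nabla\mathcal L(\hat x)\|=\Omega(\min\{\mathcal E,\kappa\})$$

*with probability at least $1/2$. This holds both with and without (SH), for the corresponding $\mathcal E$.*

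**Remark 4.10.** In the setting of [1], Theorem 4.7 saves a factor $\kappa^3/\epsilon$ in samples, or $\kappa^3/\epsilon^2$ under (SH). It saves a factor $\kappa^{11/2}/\epsilon^2$ in rounds. This comparison covers the whole range $N=O(\kappa/\epsilon)$ permitted by the communication period in [1]. Our learning rates are constant and independent of $\epsilon$. Between rounds, devices average samples instead of taking local model steps.

**Remark 4.11.** If $N\le\Delta\kappa^{9/2}/\epsilon^2$, the term $R$ in (4) is dominated. Then (4) matches Theorem 4.8 in all of $N,\alpha,\kappa,\Delta,\sigma,\epsilon$. Markov's inequality converts the upper bound to the success criterion of that theorem, at the cost of a constant factor in $\epsilon$. We do not claim optimality of the round complexity or of the bounds under (BV).

**Remark 4.12.** By Theorem 4.9, the requirement $\epsilon\ge\mathcal E$ is necessary up to a constant. For constant $\alpha$ and $\delta\le\kappa^{-2}$, the floor is $\Theta(\kappa^2\sqrt\delta)$. The single-level floor in that regime is $\Theta(\delta)$.

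### 4.3 Proof Sketch

The two oracles behave differently. The oracle $P_2$ has a large Lipschitz constant, but Assumption 4.1 alone bounds its variance by $\kappa^2$. The oracle $P_1$ may have unbounded variance, but it is $O(1)$-Lipschitz in mean square. With $q_1=R$ we never restart its estimator, so only its initial variance and the movement of the iterates matter.

Let $e_1,e_2$ be the two estimation errors, and let $\mathcal N$ be roughly $\epsilon+\kappa^3\|e_1\|+\kappa\|e_2\|$, averaged over rounds. A pathwise argument bounds the hypergradient by $O(\mathcal N)$ and the movement of $(x,y)$ per round by $O(\kappa^{-5/2}\mathcal N)$. Inserting the second bound into (2) gives

$$\kappa^3\|e_1\|\lesssim\epsilon+\sqrt{\nu\kappa R/p_1}\ \mathcal N .$$

Hence $p_1\asymp\nu\kappa R$ suffices, and the total cost is of order $\nu\kappa R^2$.

In the lower bound, a gentle slope forces $x$ to travel a distance of order $\Delta/\epsilon$. The variable $y$ travels $\kappa$ times as far, so the noise reaches order $\kappa\Delta/\epsilon$. Locating the stationary point then requires knowing $\nabla_2g$ to accuracy $\epsilon/\kappa^3$.

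## 5 Conclusions

First-order federated bilevel optimization needs neither uniformly bounded variance nor, when all devices are honest, bounded dissimilarity. Without them, its sample complexity per device is $\Theta(\kappa^8/(N\epsilon^4))$ for $N\le\kappa^{9/2}/\epsilon^2$, and $O(\kappa^{7/2}/\epsilon^2)$ rounds suffice. Faulty devices replace $1/N$ by $1/N+\alpha$ and impose the floor $\mathcal E$. Both effects are unavoidable in this class.

## A Appendix

### A.1 Fundamental Lemmas

Throughout A.1 and A.2, the hypotheses and parameters are those of Theorem 4.7.

Write $\mathrm{top}_b$ for the sum of the $b$ largest numbers in a family. For vectors $d=(d^{(n)})_{n\in\mathcal H}$, define the seminorm $|d|_b=\frac1N\mathrm{top}_b(\|d^{(n)}\|)$. By Cauchy–Schwarz,

$$
|d|_b\le\min\Big\{\alpha\max_n\|d^{(n)}\|,\ \sqrt\alpha\Big(\tfrac1{|\mathcal H|}\sum_n\|d^{(n)}\|^2\Big)^{1/2}\Big\}. \tag{5}
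$$

Let $\bar u_S$ denote the mean of the messages indexed by $S$.

**Lemma A.1.** *For every vector $P$, the output $\hat u$ of $\mathrm{Agg}$ satisfies*

$$\|\hat u-\bar u_{\mathcal H}\|\le\frac6{1-2\alpha}\,\big|(u^{(n)}-P)_{n\in\mathcal H}\big|_b .$$

*Proof.* The case $b=0$ is immediate. For $b\ge1$ we use the intersection argument of [21]. Let $I\subseteq S$ be nonempty with $|S\setminus I|\le b\le|S|$. For any vector $c$,

$$
|I|\,\|\bar u_I-\bar u_S\|=\Big\|\sum_{n\in S\setminus I}(u^{(n)}-\bar u_S)\Big\|\le2\,\mathrm{top}_b\big(\|u^{(n)}-c\|:n\in S\big), \tag{6}
$$

because $b\|c-\bar u_S\|$ is at most the same $\mathrm{top}_b$.

Put $A=\mathrm{top}_b(\|u^{(n)}-P\|:n\in\mathcal H)$, and let $k$ index the honest message nearest to $P$. Then $b\|u^{(k)}-P\|\le A$. The sorted distances from $u^{(k)}$ within $S_k$ are dominated by those within any $N-b$ honest messages. So the score of $k$ is at most $2A$, and the same holds for the selected index $k^*$.

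The set $I=S_{k^*}\cap\mathcal H$ has at least $N-2b$ elements. It omits at most $b$ elements of each of $S_{k^*}$ and $\mathcal H$. Applying (6) with $(S,c)=(S_{k^*},u^{(k^*)})$ and $(S,c)=(\mathcal H,P)$ gives $\|\hat u-\bar u_{\mathcal H}\|\le(4A+2A)/(N-2b)$. ∎

**Lemma A.2.** *Let $\|v\|,\|v'\|\le\kappa$ and $n\in\mathcal H$.*

1. *$\|P_2(w,v)-\nabla^2g(w)\binom0v\|\le\epsilon/(2\kappa)$.*
2. *The variance of $P_2^{(n)}$ is at most $\kappa^2$. That of $P_1^{(n)}$ is $O(\bar\sigma^2)$ within distance $\sqrt\Delta$ of $(x_0,y_{\rm in})$, and everywhere under (BV).*
3. *The $L^2$ norm of $P_j^{(n)}(w,v;\xi)-P_j^{(n)}(w',v';\xi)$ is at most $D_j$, where $D_1=2\|w-w'\|$ and $D_2=\Lambda\|w-w'\|+\|v-v'\|$. Here $\Lambda=2\lambda$ in general and $\Lambda=\kappa$ under (SH).*
4. *The deviations $d_j^{(n)}=P_j^{(n)}(w,v)-P_j(w,v)$ satisfy $|d_1|_b\le2\epsilon/\kappa^3$ and $|d_2|_b\le3\epsilon/\kappa$.*

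*Proof.* Taylor's formula bounds the difference in part 1 by $\|v\|^2/(2\lambda)$.

By Assumption 4.1, the $L^2$ norm of $P_2^{(n)}$ is at most $\|v\|$. The same assumption bounds the standard deviation of each stochastic gradient at $w$ by $\sigma+\|w-(x_0,y_{\rm in})\|$. This proves part 2.

For part 3, change $w$ and $v$ one at a time and apply Assumption 4.1. Under (SH), handle the change in $w$ with the identity

$$
P_2^{(n)}(w,v;\xi)=\int_0^1\nabla^2g^{(n)}(x,y+sv/\lambda;\xi)\binom0v\,ds. \tag{7}
$$

Part 4 is trivial if $b=0$, so let $b\ge1$. By (5), $|d_1|_b\le\sqrt{2\alpha}\,\delta\le2\epsilon/\kappa^3$. Since $\epsilon\ge\mathcal E$, one of the following cases applies to $d_2$.

- Suppose $\epsilon\ge\kappa^2\alpha$. Since $\|d_2^{(n)}\|\le2\kappa$, we get $|d_2|_b\le2\alpha\kappa\le2\epsilon/\kappa$.
- Suppose $\epsilon^2\ge\kappa^4\sqrt\alpha\,\delta$. Assumption 4.5 at the two query points gives $|d_2|_b\le2\sqrt\alpha\,\lambda\delta\le2\epsilon/\kappa$.
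- Suppose (SH) holds and $\epsilon^2\ge\kappa^4\alpha^{3/2}\delta$. Let $d_2'$ be the deviations with $\lambda$ replaced by $\alpha\lambda$. By (7), $\|d_2^{(n)}-d_2'^{(n)}\|\le\kappa^2/(\alpha\lambda)$. Applying the second bound in (5) to $d_2'$ and the first to $d_2-d_2'$ gives $|d_2|_b\le2\alpha^{3/2}\lambda\delta+\kappa^2/\lambda\le3\epsilon/\kappa$. ∎

**Lemma A.3.** *Let $h$ be $1$-smooth and $\mu$-strongly convex, with minimizer $z^*\in\mathcal C$. Define the potential $r\ge0$ of a tracker state by*

$$r^2=2\kappa\big(h(a)-h(z^*)\big)+\|c-z^*\|^2.$$

*Apply (3) with $m=\nabla h(z)+e$, and let $z^+$ be the new query point. Then*

$$\|z-z^*\|\le r,\qquad \|z^+-z\|\le4\theta r+4\|e\|.$$

*Let $\tilde h$ satisfy the same hypotheses as $h$, with $\tilde h-h$ being $D$-Lipschitz on $\mathcal C$. The potential of the new state with respect to $\tilde h$ obeys*

$$\tilde r\le(1-\theta/2)\,r+2\theta\kappa\|e\|+2\kappa D. \tag{8}$$

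*Proof.* Both $a$ and $c$ lie within $r$ of $z^*$. Hence so do $z$ and $\bar c=(1-\theta)c+\theta z$. The definitions give

$$a^+-z=\theta(c^+-\bar c)=(1-\theta)(a-z)+\theta(z^*-z)+\theta(c^+-z^*).$$

Using smoothness, strong convexity and $\theta^2=\mu$, we obtain

$$
h(a^+)-h(z^*)\le(1-\theta)\big(h(a)-h(z^*)\big)-\tfrac{\theta\mu}2\|z-z^*\|^2+\theta\langle\nabla h(z),c^+-z^*\rangle+\tfrac\mu2\|c^+-\bar c\|^2.
$$

The optimality condition of the projection gives

$$
\theta\langle m,c^+-z^*\rangle\le\tfrac\mu2\big(\|\bar c-z^*\|^2-\|c^+-z^*\|^2-\|c^+-\bar c\|^2\big).
$$

By convexity, $\|\bar c-z^*\|^2\le(1-\theta)\|c-z^*\|^2+\theta\|z-z^*\|^2$. Let $r_+$ be the new potential with respect to $h$. The last three inequalities yield $r_+^2\le(1-\theta)r^2+2\theta\kappa\|e\|r_+$, so

$$r_+\le(1-\theta/2)r+2\theta\kappa\|e\|.$$

Next, $(1+\theta)(z^+-z)=\theta(c^+-\bar c)+\theta(c^+-z)$. Therefore $\|z^+-z\|\le2\theta(r+r_+)\le4\theta r+4\|e\|$.

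Finally, let $\tilde z$ minimize $\tilde h$. Adding the strong convexity inequalities at $z^*$ and $\tilde z$ gives $\|\tilde z-z^*\|\le\kappa D$. Also,

$$\tilde h(a^+)-\tilde h(\tilde z)\le h(a^+)-h(z^*)+D(r_++\kappa D).$$

Thus $\tilde r^2\le r_+^2+4\kappa Dr_++3\kappa^2D^2\le(r_++2\kappa D)^2$. ∎

Let $r_t$ be the potential of the $y$-tracker in round $t$ of the main loop, taken with respect to $g(x_t,\cdot)$.

**Lemma A.4.** *After the warm-up, $\mathbb E r_0^2\lesssim\Delta/\kappa$.*

*Proof.* The warm-up ball contains $y^*(x_0)$, and the potential starts at no more than $\sqrt{2\kappa\Delta}$. In each warm-up round the honest noises are conditionally independent, with variance $O(\bar\sigma^2/B_0)$. By Lemma A.1 and (5), the gradient error has $L^2$ norm

$$O\big(\sqrt\alpha\,\delta+\bar\sigma\sqrt{\nu/B_0}\big)=O(\kappa^{-3/2}),$$

where the first term is absent if $b=0$. Iterating (8) with $D=0$ gives $\|r_0\|_{L^2}\le e^{-\theta R_0/2}\sqrt{2\kappa\Delta}+O(\kappa^{-1/2})$. The claim follows from $e^{-\theta R_0/2}\le1/(2\kappa)$. ∎

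Let $\tau$ be the first $t<R$ with $\mathcal L(x_t)>\mathcal L(x_0)+K\Delta$, and let $\tau=R$ if there is none. For a sequence $X=(X_t)$, put

$$\|X\|_\tau^2=\frac1R\sum_{t<\tau}\|X_t\|^2.$$

Let $D_{j,t}$ be the bound of Lemma A.2(3) between rounds $t$ and $t+1$. Define $e_{j,t}=\hat u_{j,t}-P_j(w_t,v_t)$ and

$$
\mathcal N=\epsilon+\kappa^2r_0\sqrt{2/(\theta R)}+\kappa^3\|e_1\|_\tau+\kappa\|e_2\|_\tau .
$$

**Lemma A.5.** *On every sample path,*

$$
\|\nabla\mathcal L(x_\cdot)\|_\tau\lesssim\mathcal N,\qquad \mathcal L(x_\tau)-\mathcal L(x_0)\lesssim\Delta\mathcal N^2/\epsilon^2,
$$

$$
\kappa^3\|D_1\|_\tau\lesssim\sqrt\kappa\,\mathcal N,\qquad \kappa\|D_2\|_\tau\lesssim\sqrt\Gamma\,\mathcal N .
$$

*Proof.* **Regularity.** The map $y^*$ is $\kappa$-Lipschitz. The map $\Psi$ is $1$-Lipschitz in $v$, and it is $2\kappa$-Lipschitz in $w$ when $\|v\|\le\kappa$. For such $v$,

$$
\|\Psi(x,y^*(x),v)-\Psi(x',y^*(x'),v)\|\le4\kappa^2\|x-x'\|. \tag{9}
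$$

Let $h_x(v)$ be a quadratic whose gradient is the second block of $\Psi(x,y^*(x),v)$. It is $1$-smooth and $\mu$-strongly convex, with minimizer $v^*(x)$.

For $t<\tau$, Assumption 4.4 gives $\|v^*(x_t)\|\le\kappa$. Apply (9) at $v=v^*(x_t)$. Strong convexity of $h_x$ then gives $\|v^*(x)-v^*(x_t)\|\le4\kappa^3\|x-x_t\|$ for every $x$. Consequently,

$$
\|\nabla\mathcal L(x)-\nabla\mathcal L(x_t)\|\le8\kappa^3\|x-x_t\|\qquad\text{for all }x\text{ and all }t<\tau. \tag{10}
$$

**Tracking.** Let $s_t$ be the potential of the $v$-tracker with respect to $h_{x_t}$. We have $s_0^2\le2\kappa^2$, so $s_0\sqrt{2/(\theta R)}\le2\epsilon$. Define

$$\tilde e_t=(m_{x,t},m_{v,t})-\Psi(x_t,y^*(x_t),v_t).$$

By Lemma A.2(1) and the Lipschitz bounds on $\Psi$,

$$
\|\tilde e_t\|\le\|e_{1,t}\|+\|e_{2,t}\|+\frac\epsilon{2\kappa}+2\kappa r_t,\qquad
\|m_{x,t}-\nabla\mathcal L(x_t)\|\le\|\tilde e_t\|+s_t .
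$$

Unrolling (8) and using Young's convolution inequality shows that either tracker, with potentials $\varrho_t$, gradient errors $e_t$ and drifts $D_t$, satisfies

$$\|\varrho\|_\tau\le\varrho_0\sqrt{2/(\theta R)}+4\kappa\|e\|_\tau+4\kappa^{3/2}\|D\|_\tau .$$

For $y$, the error is at most $\|e_{1,t}\|$ and the drift is $\eta\|m_{x,t}\|$. For $v$, the error is at most $\|\tilde e_t\|$, and the drift is $4\kappa^2\eta\|m_{x,t}\|$ by (9). Writing $G=\|m_x\|_\tau$, we obtain in turn

$$
\kappa^2\|r\|_\tau\le4\mathcal N+\frac{4G}{224},\qquad
\kappa\|\tilde e\|_\tau\le9\mathcal N+\frac{8G}{224},\qquad
\|s\|_\tau\le38\mathcal N+\frac{48G}{224}. \tag{11}
$$

Hence $\|m_x-\nabla\mathcal L(x_\cdot)\|_\tau\le47\mathcal N+G/4$.

**Descent.** Sum the descent inequality implied by (10) over $t<\tau$. Since $4\kappa^3\eta\le1/4$, Cauchy–Schwarz gives

$$
\frac{\mathcal L(x_\tau)-\mathcal L(x_0)}{\eta R}\le-\frac34G^2+G\Big(47\mathcal N+\frac G4\Big)\le-\frac{G^2}4+47^2\mathcal N^2 .
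$$

We have $\eta R\asymp\Delta/\epsilon^2$ and $\mathcal L(x_\tau)-\mathcal L(x_0)\ge-\Delta$. Therefore $G\lesssim\mathcal N$, and the first two claims follow.

**Movement.** By Lemma A.3 and (11), the increments of $x$, $y$ and $v$ have $\|\cdot\|_\tau$-norms $O(\kappa^{-7/2}\mathcal N)$, $O(\kappa^{-5/2}\mathcal N)$ and $O(\kappa^{-1/2}\mathcal N)$. This gives the bound on $D_1$. It also gives

$$\kappa\|D_2\|_\tau\lesssim(\Lambda\kappa^{-3/2}+\kappa^{1/2})\,\mathcal N\lesssim\sqrt\Gamma\,\mathcal N$$

for both choices of $(\Lambda,\Gamma)$. ∎

**Lemma A.6.** *We have $\mathbb E\mathcal N^2<\infty$, and*

$$
\mathbb E\|e_1\|_\tau^2\lesssim\frac{\epsilon^2}{\kappa^6}+\frac{\nu q_1}{p_1}\mathbb E\|D_1\|_\tau^2,\qquad
\mathbb E\|e_2\|_\tau^2\lesssim\frac{\epsilon^2}{\kappa^2}+\frac{\nu q_2}{p_2}\mathbb E\|D_2\|_\tau^2 .
$$

*Proof.* Fix $j$ and write an honest message as $P_j(w_t,v_t)+d_j^{(n)}+Z_t^{(n)}$. The deviations average to zero, so Lemma A.1 gives

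$$\|e_{j,t}\|\lesssim\|\bar Z_t\|+|Z_t|_b+|d_j|_b, \tag{12}$$

where $\bar Z_t$ is the honest mean of the $Z_t^{(n)}$. By (12), Lemma A.2 and induction on $t$, all iterates and errors are square integrable.

Let $t_0\le t$ be the latest multiple of $q_j$. By (2), $Z_t^{(n)}=\sum_{i=t_0}^t\zeta_i^{(n)}$, where $\zeta_i^{(n)}$ is the sampling error of round $i$. Conditionally on the history before that round's samples, these errors are centered and independent across honest devices. That history also determines the event $\{i<\tau\}$.

Put $\tilde Z_t^{(n)}=\sum_{i=t_0}^t\zeta_i^{(n)}\mathbf 1_{i<\tau}$, which equals $Z_t^{(n)}$ on $\{t<\tau\}$. Its summands are orthogonal in $L^2$ across both $i$ and $n$. Hence

$$
\mathbb E\|\tilde Z_t^{(n)}\|^2\le V_t:=\frac{\sigma_j^2}{B_j}+\frac1{p_j}\sum_{i=t_0}^{t-1}\mathbb E[D_{j,i}^2\mathbf 1_{i<\tau}].
$$

Here $\sigma_2=\kappa$ and $\sigma_1=O(\bar\sigma)$ by Lemma A.2(2). Without (BV), the only restart of $P_1$ is at $t=0$, where the query point lies in the warm-up ball.

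By orthogonality, the honest mean of the $\tilde Z_t^{(n)}$ has second moment at most $2V_t/N$. By (5), $\mathbb E|\tilde Z_t|_b^2\le\alpha V_t$. Insert these bounds and Lemma A.2(4) into (12), and sum over $t$. Each $D_{j,i}$ occurs in at most $q_j$ of the $V_t$. The choices of $B_1$ and $B_2$ give the claim. ∎

### A.2 Proof of Theorem 4.7

Lemma A.4 gives $\kappa^4\,\mathbb Er_0^2/(\theta R)\lesssim\Delta\kappa^{7/2}/R\le\epsilon^2$. Combining this with Lemmas A.5 and A.6,

$$
\mathbb E\mathcal N^2\lesssim\epsilon^2+\Big(\frac{\nu\kappa q_1}{p_1}+\frac{\nu\Gamma q_2}{p_2}\Big)\mathbb E\mathcal N^2\le\epsilon^2+\frac2{C_0}\mathbb E\mathcal N^2 .
$$

The implied constant does not depend on $C_0$, and $\mathbb E\mathcal N^2$ is finite. For large $C_0$ we conclude that $\mathbb E\mathcal N^2\lesssim\epsilon^2$.

Take $\mathcal A=\{\tau=R\}$. Lemma A.5 gives the stated gradient bound. If $K=\infty$, then $\tau=R$ always. Otherwise, the same lemma shows that $\tau<R$ forces $\mathcal N^2\gtrsim K\epsilon^2$. By Markov's inequality this has probability $O(1/K)$.

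It remains to count. The warm-up takes $R_0=O(R)$ rounds and $R_0B_0=O(R+B_1)$ samples. Oracle $j$ takes at most $\lceil R/q_j\rceil B_j+Rp_j$ samples, and $q_j\le R$. Apart from an additive $O(R)$, these counts have the following orders.

| Oracle | In general | With the optional condition |
|---|---|---|
| $P_1$ | $\nu\bar\sigma^2\kappa^6/\epsilon^2+\nu\Delta^2\kappa^8/\epsilon^4$ | $\nu\bar\sigma^2\Delta\kappa^7/\epsilon^3$ under (BV) |
| $P_2$ | $\nu\Delta\kappa^7/\epsilon^4$ | $\nu\Delta\kappa^6/\epsilon^3$ under (SH) |

Adding the relevant entries proves each bound on $T$. ∎

### A.3 Proof of Theorem 4.8

**A family of instances.** Both lower bounds use $x,y\in\mathbb R$. For $\rho\in(0,\mu]$, let $\mathrm{clip}_\rho$ be the projection onto $[-\rho,\rho]$. Define $\phi$ by $\phi(0)=\phi'(0)=0$ and $\phi''(y)=2\mu-\mathrm{clip}_\rho(y/2)$. Set

$$f(x,y)=y-\frac{\kappa x}8,\qquad g_0(x,y)=\phi(y)-\frac{xy}4 .$$

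For $\kappa\ge12$, the function $g_0$ is $\frac12$-smooth and $\mu$-strongly convex in $y$, with a $\frac12$-Lipschitz Hessian. Every device holds the same $f$, which satisfies Assumption 4.4 with $K=\infty$.

Take the lower level $g_0+\psi(y)$, where $0\le\psi''\le\mu$. Put $h=(\phi''+\psi'')(y^*(x))\in[\mu,4\mu]$. Then $dy^*/dx=1/(4h)$, and

$$
\mathcal L'(x)=\frac{2\mu-h}{8\mu h},\qquad
\frac{\kappa^2}{32}|h-2\mu|\le|\mathcal L'(x)|\le\min\Big\{\frac{\kappa^2}8|h-2\mu|,\ \frac\kappa8\Big\}. \tag{13}
$$

Instance $0$ always has $\psi=0$. Below, the subscripts $0$ and $1$ on $\mathcal L$, $y^*$ and $h$ identify the instance.

**The two instances.** Choose

$$
\rho=\frac{128\epsilon}{\kappa^2}\le\mu^2,\quad x_0=\frac\Delta{32\epsilon},\quad y_{\rm in}=y_0^*(x_0),\quad L=y_{\rm in}+4\sigma,\quad \gamma=\frac{16\mu\rho}L .
$$

From $x_0/4=\phi'(y_{\rm in})\le2\mu y_{\rm in}$ we get $y_{\rm in}\ge\kappa\Delta/(256\epsilon)\ge\kappa/2$. Hence $\gamma\le\rho/4$. Every device samples

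$$g(x,y;\xi)=g_0(x,y)+\frac\xi2(y-L)^2 .$$

In instance $0$, $\xi=0$. In instance $1$, $\xi=1/(16\gamma)$ with probability $\pi=16\gamma^2$, and $\xi=0$ otherwise. Thus $\mathbb E\xi=\gamma$ and $\mathbb E\xi^2=1/16$ in instance $1$.

**The assumptions hold.** Assumptions 4.1, 4.2, 4.5 and (SH) follow from the properties of $g_0$ and $\mathbb E\xi^2\le1/16$. The initial variance is at most $(L-y_{\rm in})^2/16=\sigma^2$. Strong convexity gives $|y_{\rm in}-y_1^*(x_0)|\le\kappa\gamma L=16\rho\le1$.

By (13), $|\mathcal L_i'|\le20\epsilon$ everywhere, and $\mathcal L_0$ is minimized at $0$. The derivative $\mathcal L_1'$ changes sign only where $y_1^*=2\gamma$, from negative to positive. At that point $|x|\le4(6\mu\gamma+\gamma L)\le70\mu\rho\le1$. Both initial gaps are therefore at most $20\epsilon(x_0+1)\le\Delta$.

**No point is $\epsilon$-stationary for both.** Suppose $x$ were. By (13), $|h_i-2\mu|\le\rho/4$ for $i=0,1$. This forces $|y_0^*|\le\rho/2$ and $|y_1^*|\le\rho$. The two lower-level optimality conditions then give the contradiction

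$$8\mu\rho=\gamma L/2\le\gamma(L-y_1^*)=\phi'(y_1^*)-\phi'(y_0^*)\le\tfrac92\mu\rho .$$

**The instances are hard to distinguish.** Draw in advance $T$ samples of instance $1$ for every device. Let $S$ be the set of devices with a nonzero sample. By Markov's inequality,

$$\Pr(|S|>b)\le\frac{NT\pi}{b+1}=\frac{T\pi}\nu .$$

In instance $1$, let all devices be honest. In instance $0$, let the adversary draw such an array before the run. If $|S|\le b$, it corrupts $S$ and has those devices follow the algorithm on the drawn samples. Otherwise it does nothing.

Couple the two arrays and the internal randomness of the algorithm. The two runs then coincide whenever $|S|\le b$. Since no output succeeds on both instances, the two success probabilities sum to at most $1+T\pi/\nu$. They also sum to at least $4/3$, so

$$
T\ge\frac\nu{3\pi}\gtrsim\frac{\nu\kappa^6L^2}{\epsilon^2}\gtrsim\nu\Big(\frac{\Delta^2\kappa^8}{\epsilon^4}+\frac{\sigma^2\kappa^6}{\epsilon^2}\Big).\qquad∎
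$$

### A.4 Proof of Theorem 4.9

Use the family of A.3 with $\rho=\mu$ and $x_0=y_{\rm in}=0$. Give $b$ devices the lower-level loss $g_0+\psi/\alpha$, and give the others $g_0$.

In instance $0$, these $b$ devices are faulty but follow the algorithm, so $g=g_0$. In instance $1$, all devices are honest, so $g=g_0+\psi$. The output has the same distribution in both. It thus suffices to bound $\max_i|\mathcal L_i'(x)|$ from below, uniformly in $x$.

Instance $0$ satisfies all the assumptions. Instance $1$ satisfies Assumptions 4.1 and 4.5 if $0\le\psi''\le\alpha/4$ and $|\psi'|\le\sqrt\alpha\,\delta$. We use two choices of $\psi$.

**Shifting the lower-level solution.** Let $\psi(y)=-\beta y$ with $\beta=\min\{\sqrt\alpha\,\delta,\mu^2\}$. The Hessians are unchanged. The function $\mathcal L_1$ is minimized at $-4\beta$, so by (13) its initial gap is at most $\kappa\beta/2\le1$. Also $|y_1^*(0)|\le\kappa\beta\le1$.

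For every $x$, we have $\phi'(y_1^*)-\phi'(y_0^*)=\beta$. Since $\phi''\le3\mu$, some $i$ has $|y_i^*|\ge\kappa\beta/6$, and then $|h_i-2\mu|\ge\kappa\beta/12$. By (13),

$$\max_i|\mathcal L_i'(x)|\ge\frac1{384}\min\{\kappa^3\sqrt\alpha\,\delta,\ \kappa\}. \tag{14}$$

**Changing the curvature.** Put $\chi=\alpha$ if (SH) is required, and $\chi=1$ otherwise. Define

$$
H=\min\Big\{\mu,\ \frac\alpha4,\ (\chi\sqrt\alpha\,\delta)^{1/2}\Big\},\qquad W=\frac{2H}\chi\le\frac12,
$$

and let $\psi'(0)=0$ and $\psi''(y)=H(1-|y|/W)_+$. Then $|\psi'|\le H^2/\chi\le\sqrt\alpha\,\delta$. The function $\psi''$ is $(\chi/2)$-Lipschitz. Hence Assumption 4.2 holds, and (SH) holds when $\chi=\alpha$.

We have $y_1^*(0)=0$. Whenever $|y_1^*(x)|\ge W$, the derivative $\mathcal L_1'(x)$ has the sign of $x$. All other points satisfy $|x|\le16\mu W$. By (13), the initial gap is at most $2W\le1$.

Since $\psi'(y)$ has the sign of $y$, we have $|y_1^*(x)|\le|y_0^*(x)|$ for every $x$. If $|y_0^*|\ge H/2$, then $|h_0-2\mu|\ge H/4$. Otherwise $|y_1^*|<H/2\le W/4$, and $h_1-2\mu\ge3H/4-H/4$. In both cases (13) gives

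$$
\max_i|\mathcal L_i'(x)|\ge\frac{\kappa^2H}{128}=\frac1{128}\min\Big\{\kappa,\ \frac{\kappa^2\alpha}4,\ \kappa^2\chi^{1/2}\alpha^{1/4}\sqrt\delta\Big\}. \tag{15}
$$

The larger of (14) and (15) is $\Omega(\min\{\mathcal E,\kappa\})$. For the corresponding $\psi$, every output has a hypergradient at least this large in one of the two instances. One of the instances therefore incurs this error with probability at least $1/2$. ∎
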